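# Counting Stable Monotone Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incremental algorithms for identification and dualisation compute the duals of subsets of the minimal and maximal vectors of a positive function. Bioch called a function stable if these duals are never larger than those of the complete sets. He gave a quadratic identification algorithm for stable functions, and asked how their number compares with that of all positive functions. Let $W=\binom{n}{\lfloor n/2\rfloor}$. We prove that for large $n$ the number of stable Boolean functions of $n$ variables lies between $2^{cW/(n\log^3 n)}$ and $2^{0.94W}$, where $c>0$ is a constant. Thus there are doubly exponentially many stable functions, but they form a fraction $2^{-\Theta(W)}$ of the positive ones. The lower bound comes from explicit perturbations of the majority function. For odd $n$ we show that it is optimal among central slice functions, up to a power of $\log n$ in the exponent.

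**Keywords:** Monotone Boolean functions, stable functions, dualisation, identification, Dedekind's problem, slice functions.

## 1 Introduction

A common way to learn a monotone classification rule is to maintain some of its minimal true vectors, dualise them, and query the result in order to find a missing vector. The cost depends on the sizes of the intermediate duals. Bioch [4] introduced *stable* functions as those for which no intermediate dual is larger than the final one. He reported having found no unstable Boolean function, conjectured that all regular functions are stable, and asked for the size of the stable class relative to the class of positive functions.

Individual unstable functions are known under other names. Gunopulos et al. [8] observed that an intermediate dual can be exponentially large. Takata [15] constructed functions for which every order of the minimal vectors produces a superpolynomial intermediate dual. Upper bounds for well-chosen orders are given in [5, 7]. We know of no earlier estimate for the number of stable functions.

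Let $W=\binom{n}{\lfloor n/2\rfloor}$. Kleitman [11] proved that there are $2^{(1+o(1))W}$ positive Boolean functions of $n$ variables. Ilinca and Kahn [9] showed that the number of maximal antichains is $2^{(1/2+o(1))W}$. Recently Boros, Erdős and Turán [6] showed that there are $2^{(1+o(1))W}$ functions whose minimal true and maximal false vectors together form an antichain.

We prove that the number $S(n)$ of stable Boolean functions satisfies

$$\Omega\left(\frac{W}{n\log^3 n}\right)\ \le\ \log S(n)\ \le\ 0.94\,W \tag{1}$$

for large $n$. The upper bound does not follow from Korshunov's description of almost all positive functions [13], since $2^{(1-o(1))W}$ functions fall outside that description. The lower bound requires an exact inequality for every subset of an exponentially large set of vectors.

For odd $n$ the functions we construct are *central slice functions*: they are 0 below a middle level of the cube and 1 above it. The number $S_c(n)$ of stable central slice functions satisfies

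$$\Omega\left(\frac{W}{n\log^3 n}\right)\ \le\ \log S_c(n)\ \le\ O\left(\frac{W\log^2 n}{n}\right)\qquad(n\text{ odd}). \tag{2}$$

Section 2 recalls the definition of stability. Section 3 gives the construction, together with a version for regular functions. The upper bounds in (1) and (2) are proved in sections 4 and 5 respectively.

## 2 Stable Boolean functions

**Notation** We identify a vector in $\{0,1\}^n$ with a subset of $\{1,\ldots,n\}$, and write $x+y$ for $x\cup\{y\}$. The *upper* and *lower neighbours* of a set are obtained by adding and deleting one element. The family of $p$-element sets is denoted by $L_p$. For a positive (monotone non-decreasing) function $f$, the minimal true vectors form the set $\min T(f)$ and the maximal false vectors form the set $\max F(f)$. The dual of $f$ is $f^d(x)=\overline{f}(\overline{x})$. Its minimal true vectors are the complements of the members of $\max F(f)$. We write $\log$ for the logarithm to base 2. Recall that $W=\Theta(2^n/\sqrt n)$, and that an antichain has at most $W$ members.

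**Definition 1** ([4]) *A positive Boolean function $f$ is stable if*

$$|\max F(g)|+|\min T(h)|\le|\min T(f)|+|\max F(f)|$$

*for all positive $g,h$ with $\min T(g)\subseteq\min T(f)$ and $\max F(h)\subseteq\max F(f)$.*

By taking $h=f$ or $g=f$, we see that $f$ is stable if and only if all such $g$ and $h$ satisfy

$$|\max F(g)|\le|\max F(f)|, \tag{3}$$

$$|\min T(h)|\le|\min T(f)|. \tag{4}$$

Dualisation exchanges (3) and (4), so it preserves stability. Adding an irrelevant variable changes none of these numbers, and also preserves stability.

**Example 1** The conjecture on regular functions fails already for the function $f=x_1x_2\vee x_2x_3x_4\vee x_1x_4$ of [4, Example 11]. This is the threshold function $3x_1+2x_2+x_3+2x_4\ge5$, so it is regular. Its maximal false vectors 0101 and 1010 define $h=(x_1\vee x_3)(x_2\vee x_4)$. This function has four minimal true vectors, whereas $f$ has three. □

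From now on $n$ is assumed to be sufficiently large.

## 3 A large family of stable functions

In this section $n=2k-1$, except in Corollary 1. Inclusion defines a $k$-regular bipartite graph between $L_{k-1}$ and $L_k$, with $W$ vertices on each side. For $A\subseteq L_{k-1}$, let $N(A)$ be the set of upper neighbours of members of $A$.

The majority function has $W$ minimal true and $W$ maximal false vectors, so it is stable. We will make some $(k-1)$-sets true. This lowers the right-hand sides of (3) and (4), and we must show that the left-hand sides always fall at least as far below $W$.

### 3.1 Counting minimal vectors by local losses

For $A\subseteq L_{k-1}$, define the positive function $h_A$ by $\max F(h_A)=L_{k-1}\setminus A$. Let $A^+$ consist of the members of $A$ that are not minimal true vectors of $h_A$, and put

$$\xi=\frac{2|A^+|}{k+1}.$$

The *loss* $\ell(u)$ of $u\in N(A)$ is the fraction of its lower neighbours that lie outside $A$. For other $u\in L_k$ put $\ell(u)=0$. The loss of a family is the sum of the losses of its members.

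**Lemma 1** *Let $A\subseteq L_{k-1}$. Then*

a) $|\min T(h_A)|\le W-|N(A)|+|A|-\xi=W-\ell(L_k)-\xi$.

b) $\ell(N(\{a\}))\ge 1/2$ *for every* $a\in A\setminus A^+$.

**Proof** a) The minimal true vectors of $h_A$ are the members of $L_k\setminus N(A)$, the members of $A\setminus A^+$, and an antichain $B$ of sets of size at most $k-2$. As in Lubell [14], take a random maximal chain. It meets $B$ with probability at least $|B|/\binom{n}{k-2}$, and whenever it meets $B$ it also meets $A^+$. Therefore

$$|B|\le\binom{n}{k-2}\frac{|A^+|}{W}=\frac{k-1}{k+1}|A^+|.$$

This gives the inequality. Counting the edges at $N(A)$ gives $|N(A)|=|A|+\ell(L_k)$.

b) Each of the $k-1$ lower neighbours of $a$ is false, so it is contained in some $b\in L_{k-1}\setminus A$. These sets $b$ are distinct, and each is a lower neighbour of $a\cup b\in N(\{a\})$. Hence $\ell(N(\{a\}))\ge(k-1)/k$. □

### 3.2 Marked sets

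Let $r$ be the least positive integer with

$$2^r\ge32rk. \tag{5}$$

Then $r=\Theta(\log n)$ and $2^r=\Theta(n\log n)$. Choose an integer $t$ with $1\le t\le n/(8r)$, and pairwise disjoint sets $P_1,Q_1,\ldots,P_t,Q_t$ of $r$ variables each. Let $R$ be the set of remaining variables, so $|R|\ge3n/4$. The use of disjoint blocks of logarithmic size is borrowed from the tribes function [3].

We call $a\in L_{k-1}$ *marked* if for some index $i$

$$|a\cap P_i|\ge r-1,\qquad |a\cap Q_i|\le1,\qquad |a\cap P_j|\le r-2\ \text{ for all }j\ne i,$$

and $|a\cap R|$ differs from $|R|/2$ by at most $2\sqrt n$.

Lemma 1 shows that each member of $A$ accounts for an amount of order $1/k$ in $\ell(L_k)+\xi$. We now show that a marked member accounts for a whole unit. The idea is to add elements of $Q_i$ one at a time, deleting an element of $R$ after each addition. Either this process leaves $A$, which causes a loss, or it spreads over about $2^r$ times as many members of $A$.

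**Lemma 2** *Let $D\subseteq A\subseteq L_{k-1}$. Suppose that every $d\in D$ satisfies $P_i\subseteq d$ and $Q_i\cap d=\emptyset$ for some $i$. Put $\Lambda=\ell(L_k\setminus N(D))$. Then $A\setminus D$ has at most $\Lambda+\xi$ marked members.*

**Proof** The *cell* of a marked set $a$ with index $i$ consists of all sets in $L_{k-1}\cup L_k$ that agree with $a$ outside $Q_i\cup R$. For every $x$ in this cell, $i$ is the only index with $|x\cap P_i|\ge r-1$. So different cells are disjoint.

Fix a cell with index $i$, and call $|x\cap Q_i|$ the *height* of $x$. Let $a_j$ be the number of members of $A$ of height $j$ in the cell, and let $s$ be the number of members of $A\setminus D$ of height 0. The cell contains at most $s+a_1$ marked members of $A\setminus D$. Let $\lambda$ be the total loss of the $k$-sets of the cell that lie outside $N(D)$.

Suppose that $V\subseteq N(A)\setminus N(D)$ consists of sets of height $j$ in the cell. We count the edges that lead down from $V$ by deleting an element of $R$. At most $k\lambda$ of them end outside $A$. The others end in members of $A$ of height $j$ in the cell. Every set in the cell has between $|R|/2-3\sqrt n$ and $|R|/2+3\sqrt n$ elements in $R$. Therefore

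$$(|R|/2-3\sqrt n)\,|V|\le k\lambda+(|R|/2+3\sqrt n)\,a_j.$$

Since $|R|/2-3\sqrt n\ge k/2$, we obtain

$$|V|\le2\lambda+\rho a_j,\qquad\text{where }\rho=\frac{|R|/2+3\sqrt n}{|R|/2-3\sqrt n}. \tag{6}$$

Note that $\rho=1+O(n^{-1/2})$, so $\rho^r\le2$.

No set in the cell contains a block $P_j$ with $j\ne i$. So any member of $D$ below such a set is disjoint from $Q_i$. It follows that the $k$-sets of height at least 2 lie outside $N(D)$. So do the $rs$ sets $a+y$, where $a\in A\setminus D$ has height 0 and $y\in Q_i$. Applying (6) to the latter sets gives

$$rs\le2\lambda+\rho a_1. \tag{7}$$

For $2\le j\le r$, adding an element of $Q_i$ to the members of $A$ of height $j-1$ produces at least $a_{j-1}(r-j+1)/j$ different sets. Put $b_j=a_j/\binom rj$. Applying (6) to these sets and dividing by $\binom rj$ gives

$$b_{j-1}\le\frac{2\lambda}{\binom rj}+\rho b_j.$$

We iterate this inequality. Since $\sum_{j=2}^{r-2}\binom rj^{-1}=O(r^{-2})$, we find

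$$a_1=rb_1\le2rb_J+O(\lambda/r)\qquad\text{for every }2\le J\le r-2. \tag{8}$$

Let $a^*=\sum_{j\ge2}a_j$. As $\sum_{J=2}^{r-2}\binom rJ\ge2^{r-1}$, some $J$ in this range has $b_J\le2^{1-r}a^*$. Now (7), (8) and (5) give

$$s+a_1\le\frac{2\lambda}{r}+2a_1\le8r2^{-r}a^*+O(\lambda/r)\le\frac{a^*}{4k}+\frac\lambda2.$$

Let $A^*$ consist of the members of $A$ that have height at least 2 in some cell. Summing over the cells, we see that $A\setminus D$ has at most $|A^*|/(4k)+\Lambda/2$ marked members.

It remains to bound $|A^*|$. Let $a\in A^*$ lie in a cell with index $i$. An upper neighbour of $a$ has at least two elements of $Q_i$ and contains no $P_j$ with $j\ne i$, so it lies outside $N(D)$. Sum Lemma 1b over $A^*\setminus A^+$. Each $k$-set is counted at most $k$ times, so $|A^*\setminus A^+|\le2k\Lambda$. Also $|A^+|\le k\xi$. Hence $|A^*|/(4k)\le\Lambda/2+\xi/4$, and the lemma follows. □

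### 3.3 The construction

Let $U$ consist of all $d\in L_{k-1}$ such that for some index $i$:

- $P_i\subseteq d$ and $Q_i\cap d=\emptyset$;
- $|d\cap P_j|\le r-3$ and $|d\cap Q_j|\ge2$ for all $j\ne i$;
- $|d\cap R|$ differs from $|R|/2$ by at most $\sqrt n$.

The index of $d$ is unique. For $D\subseteq U$ define the positive function $f_D$ by

$$f_D(x)=1\ \Leftrightarrow\ |x|\ge k\ \text{ or }\ x\in D.$$

**Theorem 1** *For sufficiently large odd $n$, the function $f_D$ is stable for every $D\subseteq U$.*

**Proof** We first note:

$$\text{if }d\in D\text{ has index }i\text{ and }y\in Q_i,\text{ then }d\text{ is the only member of }D\text{ below }d+y. \tag{9}$$

Indeed, $d+y$ contains no $P_j$ with $j\ne i$, and a member of $D$ with index $i$ avoids $y$.

If $b$ is a lower neighbour of $d$, then (9) shows that $b+y\notin D$. So every $(k-2)$-set has an upper neighbour outside $D$. Consequently

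$$\max F(f_D)=L_{k-1}\setminus D,\qquad\min T(f_D)=D\cup(L_k\setminus N(D)).$$

*Inequality (4).* The functions $h$ to be considered are the $h_A$ with $D\subseteq A\subseteq L_{k-1}$. Let $\mu$ be the number of marked members of $A\setminus D$. We count the $k(|A|-|D|)$ edges that lead up from $A\setminus D$.

If such an edge ends in $N(D)$, then its lower end arises from a member of $U$ by exchanging one element, so it is marked. There are thus at most $k\mu$ of these edges. Each $u\in N(A)\setminus N(D)$ is the upper end of $k(1-\ell(u))$ edges. Using Lemma 2 we get

$$|A|-|D|\le\mu+|N(A)|-|N(D)|-\Lambda\le|N(A)|-|N(D)|+\xi.$$

Lemma 1a now gives $|\min T(h_A)|\le W-|N(D)|+|D|=|\min T(f_D)|$.

*Inequality (3).* Let $\min T(g)\subseteq\min T(f_D)$, and put $D_1=D\cap\min T(g)$. Let $g'$ be the function whose minimal true vectors are the true $k$-sets of $g$. Then $g$ and $g'$ differ exactly on $D_1$, and the members of $D_1$ are maximal false vectors of $g'$. Since $g\le f_D$, every maximal false vector of $g$ has size at least $k-1$, so it is also a maximal false vector of $g'$. Thus

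$$|\max F(g)|\le|\max F(g')|-|D_1|. \tag{10}$$

The dual of $g'$ is $h_A$, where $A$ consists of the complements of the false $k$-sets of $g$. For each $d\in D\setminus D_1$, with index $i$, choose $y\in Q_i$. By (9) the sets $d+y$ are distinct and false for $g$, so their complements belong to $A$. These complements are marked once the roles of $P_j$ and $Q_j$ are exchanged for all $j$.

Apply Lemma 2 with these exchanged roles, and with the empty family in place of $D$. It gives $\ell(L_k)+\xi\ge|D|-|D_1|$. By Lemma 1a,

$$|\max F(g')|=|\min T(h_A)|\le W-|D|+|D_1|.$$

With (10) this yields $|\max F(g)|\le W-|D|=|\max F(f_D)|$. □

**Lemma 3** $|U|=\Omega\big(tW/(n\log n)^2\big)$.

**Proof** Fix the index $i$, and choose the part of $d$ in the other $2(t-1)$ blocks uniformly at random. The second condition in the definition of $U$ fails with probability at most $tr^22^{-r}\le1/128$.

The number of elements that must then be taken from $R$ has mean $k-1-rt=(|R|-1)/2$ and variance at most $n/16$. By Chebyshev's inequality the third condition fails with probability at most $1/4$.

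So at least half of the $2^{2r(t-1)}$ choices satisfy both conditions. Each of them can be completed inside $R$ in $\Omega(2^{|R|}/\sqrt n)$ ways. Summing over $i$ gives $|U|=\Omega(t\,2^{n-2r}/\sqrt n)$, and $2^r=\Theta(n\log n)$. □

**Corollary 1** *We have $\log S(n)=\Omega(W/(n\log^3n))$. For odd $n$ the same bound holds for $\log S_c(n)$.*

**Proof** For odd $n$ take $t=\lfloor n/(8r)\rfloor$. The $2^{|U|}$ functions $f_D$ are distinct stable central slice functions. For even $n$, add an irrelevant variable to the functions of $n-1$ variables. □

A positive function is *regular* if, for some numbering of the variables, a true set stays true whenever one of its elements is replaced by a smaller element outside the set. Despite Example 1, many regular functions are stable.

**Corollary 2** *For large odd $n$ there are at least $2^{\Omega(W/(n^4\log^2n))}$ stable regular functions.*

**Proof** Take $t=1$, let $P_1$ be the first $r$ variables, and let $Q_1$ be the last $r$. Then $U$ consists of all $(k-1)$-sets that contain $P_1$ and avoid $Q_1$. Replacing an element by a smaller one keeps a set in $U$ and lowers the sum of its elements. Some sum $\sigma$ is attained by at least $|U|/n^2$ members of $U$. Let $D$ contain all members with sum less than $\sigma$ and any selection of those with sum $\sigma$. Then $f_D$ is regular, and it is stable by Theorem 1. □

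## 4 An upper bound for all stable functions

We first encode a positive function, at small cost, up to its minimal vectors in a family of at most about $W$ sets. We then show that if this family is large and close to an antichain, a stable function has few minimal vectors in it.

### 4.1 Encoding a positive function

Put $\Delta=n^{0.9}$ and $K=n^{0.1}$. Let $f$ be positive, with $H=\min T(f)$ and $M=\max F(f)$. Call a set *special* if it belongs to $M$, or if it is true and contains at most $K$ members of $H$. In particular all members of $H$ are special.

The following algorithm is a variant of the container algorithm of Kleitman and Winston [12]; see [2] for its use on the Boolean cube. Fix a linear order of all sets, and regard each set as comparable with itself.

**Algorithm CONTAINER**

Input: A positive Boolean function $f$.
Output: Families $\Sigma$ and $C$.

1. $C:=\{0,1\}^n$; $\Sigma:=\emptyset$.
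2. Let $x\in\{0,1\}^n$ be the first set not yet examined that is comparable with more than $\Delta$ members of $C$. If there is none, halt.
3. Examine $x$. If it is special, add it to $\Sigma$ and remove from $C$ all sets comparable with it. Otherwise put $C:=C\setminus\{x\}$. Go to 2.

Let $E$ consist of the members of $H$ that are contained in a member of $\Sigma$. Put $W'=W/(1-2\Delta/n)=(1+o(1))W$.

**Lemma 4**

a) *As $f$ varies, there are $2^{o(W)}$ possible pairs $(\Sigma,E)$.*

b) *$C$ is determined by $\Sigma$, and $f$ is determined by $\Sigma$, $E$ and $H\cap C$.*

c) *$|C\cup B|\le W'$ for every antichain $B$ of special sets.*

**Proof** a) Each addition to $\Sigma$ removes more than $\Delta$ sets from $C$. So both $\Sigma$ and $E$ have at most $K2^n/\Delta=2^n/n^{0.8}$ members. The logarithm of the number of such pairs is $O(2^n\log n/n^{0.8})=o(W)$.

b) An examined set is special if and only if it belongs to $\Sigma$, so the run can be reproduced from $\Sigma$. If $x\in\Sigma$, then all proper supersets of $x$ are true, and a subset of $x$ is true if and only if it contains a member of $E$. Hence $f$ is known on all sets comparable with a member of $\Sigma$. These sets include $H\setminus C$. So the true sets of $f$ are exactly the supersets of the known true sets and of the members of $H\cap C$.

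c) When the algorithm halts, every special set and every member of $C$ is comparable with at most $\Delta$ members of $C$. So $C\cup B$ contains at most $\Delta|C\cup B|$ comparable pairs of distinct sets. By a theorem of Kleitman [10], a family of $W+j$ subsets of an $n$-set contains at least $jn/2$ such pairs. Therefore $(|C\cup B|-W)n/2\le\Delta|C\cup B|$, which is the claim. □

### 4.2 The effect of stability

For each possible $C$, fix a maximal collection of disjoint pairs of distinct comparable sets in $C$. Let $m$ be the number of pairs. The remaining sets form an antichain $C_0$. Put $s=W'-|C|$, which is non-negative by Lemma 4c. An antichain contains at most one set of each pair, so Lemma 4c implies:

$$\text{an antichain of special sets has at most }s+m\text{ members outside }C_0. \tag{11}$$

**Lemma 5** *If $f$ is stable, then $|H\cap C_0|\le2(s+m)+o(W)$, where the error term does not depend on $f$.*

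**Proof** Put $H_0=H\cap C_0$ and $M_0=M\cap C_0$.

Select each member of $H$ independently with probability $(2\ln n)/K$. A true set that is not special contains no selected vector with probability at most $n^{-2}$. For each set where this happens, add one member of $H$ below it. The expected total size is at most $2W\ln n/K+2^n/n^2$. So there is a family $H_1\subseteq H$ of size $o(W)$ such that every true set that is not special contains a member of $H_1$.

For each $v\in H_0$ choose a set $x_v\supseteq v$ that is maximal subject to containing no other member of $H$. Let $Y$ consist of all upper neighbours of the sets $x_v$ and of the members of $M_0$. Every member of $Y$ is true. It also properly contains a member of the antichain $C_0$, so $Y\cap C_0=\emptyset$.

Choose a minimal $Z\subseteq H\setminus H_1$ such that every member of $Y$ contains a member of $H_1\cup Z$. For each $z\in Z$, minimality gives a set $u_z\in Y$ that contains $z$ and no other member of $H_1\cup Z$. The sets $u_z$ are special and pairwise incomparable. By (11), $|Z|\le s+m$.

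Define $g$ by $\min T(g)=H_1\cup Z$. The members of $M_0$ are false for $g$, and so are the sets $x_v$ with $v\in H_0\setminus(H_1\cup Z)$. All these sets are distinct, and their upper neighbours lie in $Y$. Hence they are maximal false vectors of $g$, and (3) gives

$$|M|\ge|M_0|+|H_0|-|H_1|-|Z|.$$

Finally, $|M|-|M_0|\le s+m$ by (11). □

**Theorem 2** *We have $S(n)\le1.91^{(1+o(1))W}$. In particular $S(n)\le2^{0.94W}$ for large $n$.*

**Proof** Fix $(\Sigma,E)$, and hence $C$, $C_0$, $m$ and $s$. By Lemma 4 it suffices to bound the number of possibilities for $H\cap C$. There are at most three possibilities on each of the $m$ pairs.

For $0<\theta\le1$, the number of subsets of $C_0$ of size at most $a$ is at most $\theta^{-a}(1+\theta)^{|C_0|}$. Take $\theta=0.91$. Then $3\theta^{-2}<1.91^2$ and $\theta^{-2}<1.91$. By Lemma 5 the number of possibilities is at most

$$3^m\,\theta^{-2(s+m)-o(W)}\,1.91^{|C_0|}\le1.91^{\,2m+s+|C_0|+o(W)}=1.91^{\,W'+o(W)}.$$

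The last assertion follows from $\log1.91<0.934$. □

The number of positive functions lies between $2^W$ and $2^{(1+o(1))W}$ [11]. This gives the following answer to the question in [4].

**Corollary 3** *The fraction of positive Boolean functions of $n$ variables that are stable is $2^{-\Theta(W)}$.*

## 5 Stable central slice functions

Let $p\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$, and suppose that $f(x)=0$ for $|x|<p$ and $f(x)=1$ for $|x|>p$. There are $2^W$ such functions for each $p$. For $u\in L_{p+1}$, let $\tau(u)$ be the fraction of the lower neighbours of $u$ that are true, and put

$$I(f)=\sum_{u\in L_{p+1}}\tau(u)(1-\tau(u)).$$

This quantity measures how often the value of $f$ on $L_p$ changes when one element is exchanged.

**Lemma 6** *Every stable central slice function satisfies $I(f)=O(W\log n/n)$.*

**Proof** Let $D$ be the family of true $p$-sets, and let $B=\{u\in L_{p+1}:\tau(u)=0\}$. Then $\min T(f)=D\cup B$.

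Select each member of $D$ independently with probability $q=(\ln n)/(p+1)$. A set $u\in L_{p+1}\setminus B$ has no selected lower neighbour with probability at most $n^{-\tau(u)}$. When this happens, add one of its true lower neighbours. Thus there is a family $D_0\subseteq D$ with

$$|D_0|\le qW+\sum_{u\notin B}n^{-\tau(u)}$$

such that every $u\in L_{p+1}\setminus B$ contains a member of $D_0$.

Define $g$ by $\min T(g)=D_0\cup B$. All $(p+1)$-sets are true for $g$, so all members of $L_p\setminus D_0$ are maximal false vectors. By (3), $|\max F(f)|\ge W-|D_0|$. Counting the edges between $L_p\setminus D$ and $L_{p+1}$ gives

$$W-|D|=\frac{p+1}{n-p}\sum_u(1-\tau(u))\ge\sum_u(1-\tau(u)).$$

Since $n^{-\tau(u)}=1$ on $B$, we conclude that

$$|\max F(f)|-|\min T(f)|\ge\sum_{u\in L_{p+1}}\big(1-\tau(u)-n^{-\tau(u)}\big)-qW.$$

The function $1-\tau-n^{-\tau}+1/n$ is concave in $\tau$. It is non-negative at 0 and 1, and at least $1/4$ at $1/2$. So on $[0,1]$ it is at least $\frac12\min(\tau,1-\tau)\ge\frac12\tau(1-\tau)$. Therefore

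$$|\max F(f)|-|\min T(f)|\ge\tfrac12I(f)-O(W\log n/n). \tag{12}$$

The dual $f^d$ is also a stable central slice function, and for it the left-hand side of (12) changes sign. Adding the two inequalities and using $I(f^d)\ge0$ proves the lemma. □

**Theorem 3** *We have $\log S_c(n)=O(W\log^2n/n)$. Hence $\log S_c(n)=2^n/n^{3/2+o(1)}$ as $n$ tends to infinity through odd values.*

**Proof** Fix $p$, and join two members of $L_p$ if they differ by the exchange of one element. This graph is regular of degree $\delta=p(n-p)$. The union of two adjacent sets has size $p+1$, so $f$ takes different values at the ends of exactly $(p+1)^2I(f)$ edges. If $f$ is stable, then by Lemma 6 these form a fraction $O(\log n/n)$ of all $W\delta/2$ edges.

A $\delta$-regular graph on $W$ vertices has a dominating set $X$ of size at most $W(1+\ln(\delta+1))/(\delta+1)$; see [1, Theorem 1.2.2]. Fix such a set, so $|X|=O(W\log n/n^2)$. For each $x\in L_p\setminus X$ fix a neighbour $\pi(x)\in X$.

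A random permutation of the variables maps each edge to a uniformly random edge. So after a suitable permutation of its variables, a stable $f$ has $f(x)\ne f(\pi(x))$ for only $O(W\log n/n)$ sets $x$. The function $f$ is determined by the permutation, these exceptional sets, and the values on $X$. This description takes

$$\log n!+O\left(\frac{W\log n}{n}\cdot\log n\right)+|X|=O\left(\frac{W\log^2n}{n}\right)$$

bits. The second assertion follows by combining this with Corollary 1. □

## 6 Conclusions

Stable Boolean functions are numerous: the logarithm of their number is within a factor $O(n\log^3n)$ of that for all positive functions. They are nevertheless a doubly exponentially small fraction of the positive functions. The hypothesis of the quadratic time bound in [4] therefore holds only exceptionally. This is a statement about that hypothesis; instability alone does not imply that identification is slow.

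For central slice functions of an odd number of variables, the logarithm of the number of stable functions has been determined up to a factor $O(\log^5n)$. For general functions the two bounds in (1) do not match. We do not know whether $\log S(n)=W/n^{1+o(1)}$, or even whether $\log S(n)=o(W)$.
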